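\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setlist{nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm d}
\newcommand{\sK}{\mathsf K}
\newcommand{\sL}{\mathsf L}
\newcommand{\sS}{\mathsf S}
\newcommand{\sR}{\mathsf R}
\newcommand{\sP}{\mathsf P}
\newcommand{\soe}{\sigma_{\mathrm{oe}}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\step}[1]{\medskip\noindent\underline{#1:}\par\smallskip}

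\title{The order of swaps in source parallel tempering:\\ linear, cubic and exponential relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Source parallel tempering samples a posterior under a generative prior by running $J+1$ tempered replicas in the Gaussian source space of the generator. A recent convergence guarantee lets the $J$ adjacent swaps of a sweep be attempted in any order, and the accompanying implementation reverses its odd and even swap passes from one sweep to the next. We ask how much the order matters. For that schedule, we prove that the round trip rate is $O(\Lambda/J^2)$ for every target and ladder, where $\Lambda$ is the sum of the swap rejection rates. We then determine the best relaxation time that can be guaranteed when only the hottest replica is known to mix, for weights bounded above and below on their support. It is governed by near-ties of the log-weight. It has order $J^3\log J$ if the log-weight has a bounded density, is $J^{2+1/a}$ up to logarithms if its concentration function has exponent $a<1$, and is exponential in $J$ if it has an atom. The same upper bounds hold for every order. By contrast, sweeping up and down the ladder gives order $J$ in all three cases. For bounded densities, a combinatorial formula gives the relaxation time of every order up to a factor $\log J$.
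\end{abstract}

\section{Introduction}

A prior represented by a generator can be conditioned by running Markov chain Monte Carlo on the generator's input. Few-step generators make each evaluation cheap, so it becomes affordable to use parallel tempering with many temperatures \citep{wang,luu}. The replicas then have to pass information along a long ladder, and the rule by which they do so becomes important.

Formally, let $S_\theta$ be a transport map from $\gamma=\mathcal N(0,I_d)$, and let $\ell_y$ be a likelihood or an exponentiated reward. Source parallel tempering (SPT) targets
\begin{equation}\label{eq:target}
\Pi=\bigotimes_{j=0}^J\mu_j,\qquad \mu_j\propto\omega^{\beta_j}\gamma,\qquad
\omega=\ell_y\circ S_\theta,\qquad 0=\beta_0<\dots<\beta_J=1,
\end{equation}
where $\mu_0=\gamma$ and $\mu_J$ is the source posterior. One sweep consists of a local move at each temperature, followed by one swap attempt for each of the $J$ adjacent pairs.

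\citet[Theorem A.2]{luu} prove geometric convergence of SPT with preconditioned Crank--Nicolson (pCN) moves. Their theorem leaves two things free. The coldest replica may use any invariant kernel, which covers their hybrid sampler. The swaps may be attempted in any order, and the order may change between sweeps. Their synthetic experiments use this second freedom: odd-then-even sweeps alternate with even-then-odd sweeps \citep[Appendix B.2]{luu}. The proven rate does not depend on the order, because it comes from the mixing of the local kernels. Tempering is needed, however, when those kernels mix poorly.

In this work, we ask what the freedom of order costs, and which orders remain safe when every replica but the hottest may use an arbitrary invariant kernel. The implemented schedule resembles the deterministic even-odd scheme of non-reversible tempering \citep{okabe,syed}, but their sequences of passes differ:
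\[
\text{deterministic even-odd: } OE\,|\,OE\,|\,OE\,|\cdots,\qquad
\text{alternating: } OE\,|\,EO\,|\,OE\,|\cdots.
\]
In the second sequence, each sweep undoes the previous one unless a swap is rejected. States therefore make progress only through \emph{rejections}, which become rare as the ladder is refined. Moreover, a swap of two states of equal weight is never rejected, so such states can never pass each other. Our results quantify these two effects.

\paragraph{Contributions}
We bound the round trip rate of the alternating odd-even schedule for every weight and ladder, including both samplers of \citet{luu} (Theorem~\ref{thm:rt}). We find the worst kernel-independent relaxation time over all orders in terms of the concentration of the log-weight (Theorem~\ref{thm:worst}, Corollary~\ref{cor:regimes}). We then estimate the relaxation time of each individual order from the places where it changes direction (Theorem~\ref{thm:orders}). Finally, we give a target with pCN moves on which changing only the order slows the cold replica from linear to exponential time (Proposition~\ref{prop:example}).

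\subsection*{Other related work}

\paragraph{Exchange schemes}
The closest work is \citet{syed}, who compute round trip rates for the deterministic and stochastic even-odd schemes and show that backtracking makes the latter diffusive. \citet{surjanovic} bound the corresponding mixing times by $O(J)$ and $O(J^2)$. Both papers assume \emph{efficient local exploration} (ELE), meaning that each local move produces an independent log-weight. Under ELE a state does not keep its weight, so the obstruction caused by ties cannot be seen. Exchange schemes have been compared numerically by \citet{lingenheil} and \citet{malakis}. To our knowledge, neither the alternating schedule nor the dependence on a general order has been analyzed before. We do not assume ELE.

\paragraph{Spectral gaps and scan order}
Spectral gap bounds for tempering include \citet{woodard}, \citet{leeshen} and \citet{rudzis}. These concern the effect of the target and the ladder. For Gibbs samplers, the scan order can change the mixing time by polynomial factors \citep{he}, and the spectral gaps of different scans are polynomially related \citep{gm}. That comparison uses the fact that Gibbs updates are projections; systematic scans of other kernels need not even be ergodic \citep{dgj}. \citet{dr} analyze back-and-forth Metropolis scans on permutations. The relation between a kernel followed by its reversal and singular values goes back to \citet{fill}.

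\paragraph{Techniques}
We use the correspondence between trees and factorizations of a cycle into transpositions \citep{denes}, and path comparison \citep{dsc}. States of equal weight move in single file, as in \citet{harris}. Our test function weights the particles that a tagged particle has passed, an idea from the study of self-diffusion \citep{grigorescu}. The removal of near-ties is modeled on the constrained Poincar\'e inequality of \citet{mt}, but it needs a different covariance estimate because each of our constraints involves up to $J$ sites.

\section{Background}

\subsection{Sweeps, orders and schedules}

Throughout, $J\ge3$, and $\omega\ge0$ is measurable with $0<\int\omega\,\dd\gamma<\infty$. Let $\Omega=\{\omega>0\}$, and call $\Psi=-\log\omega$ the \emph{energy}. A configuration $z=(z_0,\dots,z_J)$ has one state at each \emph{level}. For $1\le j\le J$, the swap at \emph{edge} $j$ exchanges $z_{j-1}$ and $z_j$ with probability
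\begin{equation}\label{eq:accept}
\alpha_j(z)=\exp\bigl\{-(\beta_j-\beta_{j-1})\,[\Psi(z_{j-1})-\Psi(z_j)]_+\bigr\}.
\end{equation}
Each swap is $\Pi$-reversible. Its stationary rejection rate is $r_j=1-\E_\Pi\alpha_j$, and we put $\Lambda=\sum_jr_j$.

An \emph{order} $\sigma$ lists each edge once, and $\sS_\sigma$ is the kernel that attempts the swaps in that order. The reversed list $\bar\sigma$ satisfies $\sS_{\bar\sigma}=\sS_\sigma^*$ in $L^2(\Pi)$. Two orders will be of particular interest:
\[
\soe=(1,3,5,\dots,2,4,6,\dots),\qquad \sigma_{\mathrm{seq}}=(1,2,\dots,J).
\]
The local update is $\sL=\bigotimes_j\sK_j$, where $\sK_j$ preserves $\mu_j$. A \emph{schedule} is a sequence of orders $\sigma_1,\sigma_2,\dots$, and its $n$-sweep kernel is
\[
\sP_n=\sL\sS_{\sigma_1}\cdots\sL\sS_{\sigma_n}.
\]
The \emph{alternating schedule} of $\sigma$ is $\sigma,\bar\sigma,\sigma,\bar\sigma,\dots$. Operator norms are taken on the mean-zero subspace of $L^2(\Pi)$.

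\subsection{Round trips}

A \emph{particle} is a state followed through local moves and accepted swaps. It completes a round trip when it travels from level $0$ to level $J$ and back. For a chain started from $\Pi$, let
\[
\RT=\limsup_{n\to\infty}\frac1n\,\E[\text{number of round trips of all particles in $n$ sweeps}].
\]
Under ELE, with a local update before each pass, \citet[Theorem 1]{syed} show that the deterministic and stochastic even-odd schemes have respective rates per pass
\begin{equation}\label{eq:syed}
\frac1{2+2\sum_jr_j/(1-r_j)}\qquad\text{and}\qquad\frac1{2J+2\sum_jr_j/(1-r_j)}.
\end{equation}
They also show, under a moment condition, that these sums and $\Lambda$ stay bounded as the ladder is refined. The two rates thus have orders $1$ and $1/J$.

\section{The effect of the swap order}

\subsection{Round trips under the alternating odd-even schedule}

\begin{assumption}[Local kernels]\label{assm:kernels}
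For $j<J$, the kernel $\sK_j$ is self-adjoint and positive semidefinite on $L^2(\mu_j)$. The cold kernel $\sK_J$ is any $\mu_J$-invariant kernel.
\end{assumption}

Exact draws are positive semidefinite. So are pCN kernels with angle in $(0,\pi/2]$; the proof in \citet[Appendix A.7]{luu} uses no bound on the weight. Assumption~\ref{assm:kernels} therefore covers their all-pCN and hybrid samplers.

\begin{theorem}\label{thm:rt}
Under Assumption~\ref{assm:kernels}, for every weight and ladder, the alternating schedule of $\soe$ satisfies
\[
\RT\le2\Bigl(\sum_{j=2}^{J-1}\frac1{r_j}\Bigr)^{-1}\le\frac{2\Lambda}{(J-2)^2}.
\]
The same bound holds if a further local update is inserted between the two passes of each sweep.
\end{theorem}

The proof is in Appendix~\ref{app:rt}. On fine ladders, the schedule loses a factor of order at least $J$ against stochastic even-odd swaps in \eqref{eq:syed}, and $J^2$ against deterministic ones. This holds even with exact local draws. Also, $\RT\le2r_j$ for each interior edge, so one edge with a \emph{high} acceptance rate is a bottleneck.

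\subsection{The kernel-independent relaxation time}

Let $\sR$ be the kernel that redraws $z_0$ from $\gamma$ and keeps the other states. Define
\begin{equation}\label{eq:T}
T(\sigma)=\frac1{1-\|\sR\sS_\sigma\sR\|}.
\end{equation}
Note that $T(\bar\sigma)=T(\sigma)$. This is the best relaxation time that can be guaranteed for sweeps in the orders $\sigma$ and $\bar\sigma$, in the following sense.

\begin{proposition}\label{prop:T}
Let $\sK_0$ be an independent draw from $\gamma$.
\begin{enumerate}[label=(\roman*)]
\item For all invariant $\sK_1,\dots,\sK_J$, every schedule and every initial law $\eta$,
\[
\chi^2(\eta\sP_n\,\|\,\Pi)\le\chi^2(\eta\,\|\,\Pi)\prod_{k=1}^{n-1}\bigl(1-1/T(\sigma_k)\bigr)^2.
\]
\item If $\sK_1,\dots,\sK_J$ are pCN kernels with angle $h$, the alternating schedule of $\sigma$ satisfies
\[
\lim_{h\to0}\lim_{n\to\infty}\|\sP_n\|^{1/n}=1-1/T(\sigma).
\]
\end{enumerate}
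\end{proposition}

See Appendix~\ref{app:T} for the proof. We study $T(\sigma)$ for a fixed weight as $J$ grows.

\begin{assumption}[Weight and ladder]\label{assm:weight}
There are $0<m<M<\infty$ such that $\omega$ takes values in $\{0\}\cup[m,M]$. The weight is not almost everywhere constant on $\Omega$, and $\beta_j=j/J$.
\end{assumption}

These are the weight bounds of \citet[Assumption A.1]{luu}, except that hard constraints are allowed. Put $\kappa=M/m$ and $\bar\gamma=\gamma(\cdot\mid\Omega)$, and let $\rho$ be the law of $\Psi$ under $\bar\gamma$. Positive constants $c,C$, and those implicit in $\asymp$ and $\Theta$, depend only on the law of $\omega$ under $\gamma$. We measure near-ties of the energy by
\begin{equation}\label{eq:q}
q(\epsilon)=\sup_{s\in\operatorname{supp}\rho}\int\min\Bigl\{1,\frac{\epsilon}{|t-s|}\Bigr\}\,\rho(\dd t).
\end{equation}

\begin{theorem}\label{thm:worst}
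Under Assumption~\ref{assm:weight},
\begin{align}
T(\soe)&\ge c\min\Bigl\{J^3\,\frac{q(\epsilon)}{\epsilon},\ e^{cJq(\epsilon)}\Bigr\}
&&\text{for every }\epsilon>0,\label{eq:lower}\\
\max_\sigma T(\sigma)&\le CJ^3\,\frac{q(\epsilon)}{\epsilon}
&&\text{whenever }Jq(\epsilon)\le c.\label{eq:upper}
\end{align}
Moreover, $\max_\sigma T(\sigma)\le C^J$ always.
\end{theorem}

The lower bound is proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}. They meet near the scale $q(\epsilon)\approx1/J$, where the ladder holds about one state in the most crowded energy window.

\begin{corollary}\label{cor:regimes}
Under Assumption~\ref{assm:weight}, let $T$ denote either $T(\soe)$ or $\max_\sigma T(\sigma)$. Then $T\ge cJ^3\log J$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\rho$ has a bounded density, then $T\asymp J^3\log J$.
\item If $\sup_s\rho([s-\epsilon,s+\epsilon])\asymp\epsilon^a$ as $\epsilon\to0$, where $0<a<1$, then
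\[
c\,J^{2+1/a}(\log J)^{1-1/a}\le T\le CJ^{2+1/a}.
\]
\item If $\rho$ has an atom, then $T=e^{\Theta(J)}$ as $J\to\infty$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:cor}. Case (iii) includes binary verifiers, finitely valued scores and rewards that are clipped with positive probability.

\begin{remark}
These results are consistent with \citet[Theorem A.2]{luu}. For pCN with a common angle $h$ and a weight without zeros, that theorem gives relaxation time at most $\kappa/(1-\cos h)$. This bound diverges as $h\to0$ and does not cover hard constraints. Note also that $T(\sigma)$ is attained by alternation. Repeating $\sigma$ without reversing it may be much faster.
\end{remark}

\subsection{General orders}

Call $i\in\{2,\dots,J-1\}$ a \emph{turn} of $\sigma$ if edge $i$ is attempted before both of its neighbors or after both. If the turns are $i_1<\dots<i_p$, define
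\[
N(\sigma)=1+\max_{1\le k\le p}k\,(J-i_k),
\]
with $N(\sigma)=1$ if there are none. Thus $N(\sigma_{\mathrm{seq}})=1$. Every interior edge is a turn of $\soe$, so $N(\soe)\asymp J^2$.

\begin{theorem}\label{thm:orders}
Under Assumption~\ref{assm:weight}, $T(\sigma_{\mathrm{seq}})\asymp J$, and $T(\sigma)\ge cJN(\sigma)$ for every order. If $\rho$ has a bounded density, every order satisfies
\[
c\,JN(\sigma)\le T(\sigma)\le C\,JN(\sigma)\log J.
\]
\end{theorem}

The proof is in Appendix~\ref{app:orders}. Neither side can be improved in general, since $\sigma_{\mathrm{seq}}$ attains the left side and $\soe$ attains the right side. A single turn in the middle of the ladder already costs a factor of order $J$. The sequential order minimizes $T$ up to constants for every admissible weight. Since swaps reuse stored weights, it needs no additional generator evaluations.

\section{Examples}

\subsection{A two-valued reward with pCN moves}

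The exponential separation is visible in the output of the cold replica. For $w\in\R^d$, let
\[
\omega(w)=\mathbf 1\{1\le|w_1|\le2\}+2\cdot\mathbf 1\{|w_1|\ge3\}.
\]
The posterior has four modes and gives probability $1/2$ to $\{w_1>0\}$.

\begin{proposition}\label{prop:example}
Take $\beta_j=j/J$, independent draws at level $0$, and pCN with angle $h\in(0,\pi/2]$ at the other levels. Start from $\Pi$, and let $\hat p_n$ be the fraction of the first $n$ cold outputs that lie in $\{w_1>0\}$. With absolute constants,
\begin{align*}
\E(\hat p_n-\tfrac12)^2&\le CJ/n&&\text{when alternating }\sigma_{\mathrm{seq}},\\
\mathbb P(\hat p_n=1)&\ge\tfrac1{16}-Cn\bigl(e^{-cJ}+Je^{-1/(2h^2)}\bigr)&&\text{when alternating }\soe.
\end{align*}
\end{proposition}

See Appendix~\ref{app:example} for the proof. For $h=J^{-1/2}$, the first sampler needs $O(J)$ sweeps to reach a small fixed mean squared error, and the second needs exponentially many.

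\subsection{One Gaussian observation}

Our explicit lower bound \eqref{eq:explicit} does not need Assumption~\ref{assm:weight}. Let $\Psi=(y-\mathcal G\circ S_\theta)^2/(2\varsigma^2)$ for a scalar observation map $\mathcal G$. Suppose that, under $\gamma$, $\mathcal G\circ S_\theta$ has a bounded density that is bounded below near $y$. Then the uniform ladder has
\begin{equation}\label{eq:gauss}
T(\soe)\ge cJ^4/\log J;
\end{equation}
see Appendix~\ref{app:cor}. Here the near-ties occur among the states that fit the observation best.

\section{Conclusion}

We have shown that the order of swaps in SPT can change its relaxation time from linear to exponential in the number of temperatures. Alternating the order of the odd and even passes is essentially the worst choice, and sweeping along the ladder is the best one for kernel-independent guarantees. Theorem~\ref{thm:rt} is explicit at every $J$. The other upper and lower estimates concern a fixed weight, and their constants can be large for informative data. Upper bounds for unbounded energies, and the logarithmic gap in Corollary~\ref{cor:regimes}(ii), remain open.

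\appendix
\section{Proofs and clarifications}

\subsection{Proof of Theorem~\ref{thm:rt}}\label{app:rt}

\step{The tagged chain}
Consider pairs $(z,i)$, where $i$ is the level of a tagged particle. In this proof, norms and integrals refer to the product of $\Pi$ and counting measure. A swap is a Metropolis move for an involution of $(z,i)$, so the odd and even passes $\sS_{\mathrm o},\sS_{\mathrm e}$ are self-adjoint. Local updates do not change $i$.

Observe the chain between the two passes of each sweep. Its transitions are alternately $\sS_{\mathrm e}\sL\sS_{\mathrm e}$ and $\sS_{\mathrm o}\sL\sS_{\mathrm o}$. Each acts independently on disjoint blocks of one or two levels. Factor it as $\mathsf C\mathsf Q$, where $\mathsf C$ acts on the block containing level $J$ and $\mathsf Q$ acts on the remaining blocks. The kernel $\mathsf Q$ has the form $\sS'\sL'\sS'$, with $\sS'$ self-adjoint and $\sL'\ge0$. Hence $0\le\mathsf Q\le I$.

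Choose $F:\{0,\dots,J\}\to[0,1]$ with $F(0)=F(1)=0$ and $F(J-1)=F(J)=1$. Put $G(z,i)=2F(i)-\frac12$. The kernel $\mathsf C$ never changes the value of $G$, so $\mathsf C^*G=G$ and $\|\mathsf C^*u-G\|\le\|u-G\|$ for all $u$. The same is true of an extra local update. Since $I-\mathsf Q^2\ge I-\mathsf Q\ge0$,
\begin{equation}\label{eq:increase}
\|\mathsf Qu-G\|^2-\|u-G\|^2
=-\langle u,(I-\mathsf Q^2)u\rangle+2\langle G,(I-\mathsf Q)u\rangle
\le\langle G,(I-\mathsf Q)G\rangle.
\end{equation}
The two particles at an active edge $j$ end up exchanged only if one of the two attempts is rejected. This has probability at most $2r_j$. The right side of \eqref{eq:increase}, summed over two consecutive transitions, is therefore at most $8\mathcal C$, where
\[
\mathcal C=\sum_{j=2}^{J-1}r_j\,\bigl(F(j)-F(j-1)\bigr)^2.
\]

\step{Counting passages}
Initially give every particle color $0$. At each observation time, give color $0$ to the particles at levels $0,1$ and color $1$ to those at levels $J-1,J$. Let $u(z,i)$ be the probability that the particle at level $i$ has color $1$, given that the current configuration is $z$. By stationarity, a transition replaces $u$ by $\mathsf Q\mathsf C^*u$.

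Recoloring sets $u=0$ on $\{i\le1\}$, where $G=-\frac12$, and $u=1$ on $\{i\ge J-1\}$, where $G=\frac32$. Since $(t+\frac12)^2-\frac14\ge t$, it decreases $\|u-G\|^2$ by at least
\[
\int_{\{i\le1\}}u+\int_{\{i\ge J-1\}}(1-u).
\]
This is the expected number of color changes at that time. Telescoping, the expected number of color changes in $n$ sweeps is at most $\frac94(J+1)+8\lceil n/2\rceil\mathcal C$.

A particle that visits level $0$ is in $\{0,1\}$ at the neighboring observation times, and similarly at level $J$. Each round trip thus needs two color changes, up to a bounded error per particle. It follows that $\RT\le2\mathcal C$. Take the increments of $F$ proportional to $1/r_j$, or concentrated on an edge with $r_j=0$ if there is one. This gives the first inequality, and Cauchy--Schwarz gives the second. \qed

\subsection{Proof of Proposition~\ref{prop:T}}\label{app:T}

We have $\sL=\sR\sL\sR$, so each $\sS_{\sigma_k}$ with $k<n$ in $\sP_n$ can be replaced by $\sR\sS_{\sigma_k}\sR$. All the other factors are contractions. Applying $\sP_n^*$ to $\dd\eta/\dd\Pi-1$ proves (i).

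In (ii), $\sL\ge0$. Put $\mathsf A=\sL^{1/2}\sS_\sigma\sL^{1/2}$. An alternating product of $k$ factors $\mathsf A,\mathsf A^*$ has norm $\|\mathsf A\|^k$. The operator $\sP_n$ is such a product with $k=n-1$, multiplied by contractions. The operator $\sL^{1/2}\sS_\sigma^*\sP_n\sL^{1/2}$ is such a product with $k=n+1$. Therefore
\[
\|\mathsf A\|^{n+1}\le\|\sP_n\|\le\|\mathsf A\|^{n-1},\qquad \|\mathsf A\|\le\|\sR\sS_\sigma\sR\|.
\]
As $h\to0$, the pCN proposal $\cos(h)w+\sin(h)\xi$, $\xi\sim\gamma$, tends to $w$. For $j\ge1$, this gives $\sK_jf\to f$ in $L^2(\mu_j)$ for bounded continuous $f$, and then for all $f$ by density. Hence $\sL^{1/2}\to\sR$ and $\mathsf A\to\sR\sS_\sigma\sR$ strongly. The norm is lower semicontinuous under strong convergence, which proves (ii). \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:worst}}\label{app:lower}

\step{A variational bound}
For any order, let $Z\sim\Pi$ and $Z'\sim\sS_\sigma(Z,\cdot)$. Call a square-integrable function \emph{admissible} if it does not depend on coordinate $0$. By \eqref{eq:T}, $1-1/T(\sigma)$ is the supremum of the correlations of $g(Z)$ and $f(Z')$ over admissible $g,f$. Equivalently,
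\begin{equation}\label{eq:variational}
\frac2{T(\sigma)}=\inf\E\bigl(g(Z)-f(Z')\bigr)^2
\end{equation}
over admissible $g,f$ with mean zero and variance one.

When proving lower bounds we may assume $T(\sigma)<\infty$. For admissible $g,f$ and any square-integrable random variable $\xi$, we claim that
\begin{equation}\label{eq:test}
\Var\xi\le2T(\sigma)\bigl[\E(g(Z)-\xi)^2+\E(f(Z')-\xi)^2\bigr].
\end{equation}
Write the bracket as $\delta^2\Var\xi$. If $\delta\ge1$, the claim follows from $T\ge1$. Otherwise, after centering, both $g(Z)$ and $f(Z')$ make an angle at most $\arcsin\delta$ with $\xi$ in $L^2$. Their correlation is then at least $\cos(2\arcsin\delta)=1-2\delta^2$, which proves \eqref{eq:test}.

\step{The test function}
Now take $\sigma=\soe$, the uniform ladder and an arbitrary weight. Let $Y\sim\Pi$ be the configuration after the odd pass. By reversibility, we may generate $Z$ from $Y$ by an odd pass, and $Z'$ from $Y$ by an even pass. Let $o$ and $e$ exchange the coordinates across all odd and all even edges, respectively. Then $U=o(Z)$ is obtained from $Y$ by exchanging exactly the \emph{rejected} odd pairs. Likewise, $U'=e(Z')$ is obtained by exchanging the rejected even pairs.

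Fix $s\in\R$ and $\epsilon>0$ such that $B=\{w\in\Omega:|\Psi(w)-s|\le\epsilon\}$ has positive measure. Put
\[
\lambda(w)=\min\{1,\epsilon/|\Psi(w)-s|\}.
\]
Let $p_-,p_+$ be the minimum and maximum of $\mu_j(B)$ over $1\le j\le J$. Define $q_-,q_+$ in the same way from $\int\lambda\,\dd\mu_j$. Set $H=(J-2)q_-/2$ and define coefficients
\[
H_0=H_1=0,\qquad H_i(z)=\Bigl(H-\sum_{l>i}\lambda(z_l)\Bigr)_+\quad(i\ge2).
\]
For bounded $\phi$ vanishing outside $B$, let $F(z)=\sum_iH_i(z)\phi(z_i)$. It does not depend on $z_0,z_1$, so $F\circ o$ and $F\circ e$ are admissible. By \eqref{eq:test},
\begin{equation}\label{eq:F}
\Var F(Y)\le2T(\soe)\bigl[\E(F(U)-F(Y))^2+\E(F(U')-F(Y))^2\bigr].
\end{equation}

Partition $B$ into finitely many cells of $\gamma$-measure at most $\zeta$. Let $\phi$ take independent uniform signs on the cells. Write $\Var F(Y)=\frac12\E(F(Y)-F(\tilde Y))^2$ with an independent copy $\tilde Y$. As $\zeta\to0$, the probability that two coordinates of $(Y,\tilde Y)$ share a cell tends to zero. All terms are bounded, so averaging \eqref{eq:F} over the signs removes the cross terms in the limit:
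\begin{equation}\label{eq:tagged}
\sum_i\E\bigl[\mathbf 1_B(Y_i)H_i(Y)^2\bigr]\le2T(\soe)\sum_i\E\bigl[\mathbf 1_B(Y_i)(\Delta_i^2+\Delta_i'^2)\bigr].
\end{equation}
Here $\Delta_i$ and $\Delta_i'$ are the changes in the coefficient of the particle $Y_i$ when $Y$ is replaced by $U$ and by $U'$.

\step{Estimating the two sides}
Independence and Jensen's inequality bound the left side of \eqref{eq:tagged} below by
\[
p_-\sum_{i=2}^J\bigl(H-(J-i)q_+\bigr)_+^2\ge p_-\int_0^{J-1}(H-tq_+)_+^2\,\dd t=\frac{p_-H^3}{3q_+}.
\]
On the right side, a particle's coefficient changes only if that particle is exchanged. Suppose a particle in $B$ is paired with a state $w$ at an edge $j\ge3$. The change is at most $\lambda(w)$. By \eqref{eq:accept}, the rejection probability is at most
\[
\frac{\epsilon+|\Psi(w)-s|}{J}\le\frac{2\epsilon}{J\lambda(w)}.
\]
Counting both particles at each such edge, these edges contribute at most $4\epsilon p_+q_+$ to the sum.

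Edge $1$ contributes nothing. At edge $2$, the change has size $H_2(Y)$, which is independent of $Y_1,Y_2$. The sum $\sum_{l>2}\lambda(Y_l)$ has independent terms in $[0,1]$ and mean at least $2H$. By the Chernoff bound, it is below $H$ with probability at most $e^{-H/4}$. Edge $2$ thus contributes at most $2p_+H^2e^{-H/4}$. We conclude that
\begin{equation}\label{eq:explicit}
\frac1{T(\soe)}\le\frac{p_+}{p_-}\Bigl(\frac{24\,\epsilon\,q_+^2}{H^3}+\frac{12\,q_+}{H}\,e^{-H/4}\Bigr).
\end{equation}

Under Assumption~\ref{assm:weight}, $\kappa^{-1}\le\dd\mu_j/\dd\bar\gamma\le\kappa$ for $j\ge1$. Choose $s\in\operatorname{supp}\rho$ attaining at least half the supremum in \eqref{eq:q}. Then $p_+/p_-\le\kappa^2$ and $q_\pm\asymp q(\epsilon)$, so \eqref{eq:explicit} gives \eqref{eq:lower}. \qed

\subsection{The tree of an order}\label{app:tree}

Put a \emph{label} $i$ at each level $i$ before the swaps. Exchange the two labels at an edge whenever that edge is attempted, whether or not the swap is accepted. The labels then move deterministically. Let $a_j$ and $b_j$ be the labels at levels $j-1$ and $j$ just before edge $j$ is attempted. Write $e_j=\{a_j,b_j\}$, and let $\tau_j$ exchange coordinates $a_j$ and $b_j$.

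An accepted swap leaves each state with its label. A rejection at edge $j$ exchanges the states carried by $a_j$ and $b_j$. Therefore
\begin{equation}\label{eq:frame}
Z'=\mathcal F(\tilde Z),
\end{equation}
where $\mathcal F$ is the coordinate permutation of a sweep without rejections, and $\tilde Z$ is obtained from $Z$ by applying $\tau_j$ successively for the rejected edges. Label $b_1$ finishes at level $0$. We call the two labels in $e_1=\{0,b_1\}$ the \emph{roots}.

\begin{lemma}\label{lem:tree}
The labels can be enumerated as $v_0,\dots,v_J$ so that $e_1=\{v_0,v_1\}$ and each $e_j$ with $j\ge2$ joins $v_j$ to one of $v_1,\dots,v_{j-1}$. In this tree, the path from $v_j$ to $v_1$, $j\ge2$, uses the edges indexed by
\[
\Gamma_j=\{j\}\cup\{i<j:\ i\text{ is a turn}\}.
\]
Moreover, $a_i<b_i$ and $\sum_{i\in\Gamma_j}(b_i-a_i)\le4J$.
\end{lemma}

\begin{proof}
We have $a_1=0$ and $b_J=J$. If edge $j$ precedes edge $j+1$, then $a_{j+1}=a_j$ and $b_j=j$. Otherwise, $a_{j+1}=j$ and $b_j=b_{j+1}$. It follows that $a_j<j\le b_j$, that $b_j$ is nondecreasing, and that $b_i=l$ implies $b_l=l$.

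In the first case, $e_{j+1}$ consists of $a_j$ and the label $b_{j+1}>j$, which is absent from $e_1,\dots,e_j$. In the second case, it consists of $b_j$ and the label $j$, which is also absent from them. Call the new label $v_{j+1}$, and let $v_1$ be the root in $e_2$. The edges $e_{i-1}$ and $e_{i+1}$ meet $e_i$ at different endpoints exactly when $i$ is a turn. So the parent of $v_{i+1}$ is $v_i$ if $i$ is a turn, and is the parent of $v_i$ otherwise. This gives $\Gamma_j$.

Finally, $b_i-a_i$ counts the $l$ with $a_i<l\le b_i$. For such $l$, the labels $a_i,b_i$ start on opposite sides of ladder edge $l$. They can meet only if one of them is exchanged at that edge, so $e_i$ contains $a_l$ or $b_l$. A simple path has at most four such edges for each $l$.
\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:worst}}\label{app:upper}

Let $\bar\Pi=\bar\gamma\otimes\mu_1\otimes\dots\otimes\mu_J$. In this subsection, $\bar\E$, norms and variances refer to $\bar\Pi$. The map $\tau_j$ changes its density by a factor of at most $\kappa^{(b_j-a_j)/J}$. Define
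\[
\mathcal E_j(G)=\bar\E\Bigl[\,|\Psi(z_{a_j})-\Psi(z_{b_j})|\,\bigl(G(\tau_jz)-G(z)\bigr)^2\Bigr].
\]
Let $K$ be the least constant such that
\begin{equation}\label{eq:poincare}
\Var G\le K\sum_{j=2}^J\mathcal E_j(G)
\end{equation}
for all $G\in L^2(\bar\Pi)$ that do not depend on the two root coordinates.

\step{Reduction to the tree}
We first show that
\begin{equation}\label{eq:reduction}
T(\sigma)\le C(1+JK).
\end{equation}
Take $g,f$ as in \eqref{eq:variational}, and put $\mathcal D=\E(g(Z)-f(Z'))^2$. The function $\tilde f=f\circ\mathcal F$ does not depend on $z_{b_1}$.

From $z\in\Omega^{J+1}$, every swap is accepted with conditional probability at least $\kappa^{-1/J}$. So all swaps are accepted with probability at least $1/\kappa$. Using $1-e^{-t}\ge te^{-t}$, edge $j$ is the only rejection with probability at least $[\Psi(z_{a_j})-\Psi(z_{b_j})]_+/(\kappa J)$. These events are disjoint, and $\Pi\ge\gamma(\Omega)\bar\Pi$. By \eqref{eq:frame},
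\[
\|g-\tilde f\|^2+\frac1J\sum_j\bar\E\Bigl[[\Psi(z_{a_j})-\Psi(z_{b_j})]_+\bigl(g(z)-\tilde f(\tau_jz)\bigr)^2\Bigr]\le C\mathcal D.
\]

Let $G$ be $g$ with $z_{b_1}$ integrated out. It depends on neither root, and both $\|G-g\|$ and $\|G-\tilde f\|$ are at most $\|g-\tilde f\|$. Energy differences are at most $\log\kappa$, and $\tau_j$ changes the density by at most $\kappa$. We may therefore replace $g$ and $\tilde f$ by $G$ in the sum above, after enlarging $C$. The substitution $z\mapsto\tau_jz$ gives the same bound for the negative parts of the energy differences. Hence $\sum_j\mathcal E_j(G)\le CJ\mathcal D$, and
\[
1=\Var g\le2\|g-G\|^2+2\Var G\le C(1+JK)\mathcal D.
\]
With \eqref{eq:variational}, this proves \eqref{eq:reduction}.

\step{Moving a state that has no near-tie}
Write $x_j=z_{v_j}$. These coordinates are independent, and their laws are within a factor $\kappa$ of $\bar\gamma$. Let $\E_{<j}$ integrate out $x_0,\dots,x_{j-1}$, and put $D_j=\E_{<j}-\E_{<j+1}$. Then $\Var W=\sum_j\|D_jW\|^2$ for every $W$. Fix $G$ as in \eqref{eq:poincare}, so that $D_0G=D_1G=0$.

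Write $q=q(\epsilon)$ and $\vartheta=\kappa Jq$, and assume $\vartheta\le1/(100\kappa^2)$. Say that $i$ and $j$ are \emph{tied} if $|\Psi(x_i)-\Psi(x_j)|\le\epsilon$. Given either coordinate, this has probability at most $\kappa q$. Let $A_j$ be the event that no $i<j$ is tied with $j$. Then $\E_{<j}\mathbf 1_{A_j}\ge1-\vartheta\ge\frac12$.

For $j\ge2$, move the state $x_j$ to $v_1$ by successive exchanges along $\Gamma_j$. Let $G_j(x)$ be the value of $G$ at the resulting configuration. It does not depend on $x_j$. By Lemma~\ref{lem:tree}, each intermediate configuration has law at most $\kappa^4\bar\Pi$. In particular, $\Var G_j\le\kappa^4\Var G$.

Let $d_i=|\Gamma_i|$. As $i$ ranges over $\Gamma_j$, the depth $d_i$ takes each value $1,\dots,d_j$ once, so $\sum_{i\in\Gamma_j}d_i^{-1/2}\le2\sqrt{d_j}$. For the exchange along $e_i$, let $\nabla_i$ be the increment of $G$, and let $\delta_i$ be the absolute energy difference of the two states. This exchange pairs $x_j$ with some $x_l$, $l<j$. Thus $\E_{<j}[\mathbf 1_{A_j}/\delta_i]\le\kappa q/\epsilon$. Cauchy--Schwarz gives
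\[
\bigl(\E_{<j}[\mathbf 1_{A_j}(G-G_j)]\bigr)^2
\le\Bigl(\sum_{i\in\Gamma_j}\E_{<j}\frac{\mathbf 1_{A_j}}{\sqrt{d_i}\,\delta_i}\Bigr)
\Bigl(\sum_{i\in\Gamma_j}\sqrt{d_i}\,\E_{<j}[\delta_i\nabla_i^2]\Bigr).
\]
The expectation of the right side is at most $2\kappa^5(q/\epsilon)\sum_{i\in\Gamma_j}\sqrt{d_id_j}\,\mathcal E_i(G)$.

Put $N=N(\sigma)$. We claim that $\sum_{j:\,i\in\Gamma_j}\sqrt{d_id_j}\le4N$ for every $i$. The term $j=i$ is $d_i\le p+1\le N$. There are other terms only if $i$ is a turn $i_k$, in which case $d_i=k$ and they are indexed by $j>i_k$. The number of $j$ with $d_j>l$ is $J-i_l\le N/l$ for $l\le p$, and zero for $l>p$. Therefore
\[
\sum_{j>i_k}\sqrt{d_j}\le\sqrt k\,\frac Nk+\sum_{l\ge k}\bigl(\sqrt{l+1}-\sqrt l\bigr)\frac Nl\le\frac{5N}{2\sqrt k},
\]
which proves the claim. Summing over $j$, we obtain
\begin{equation}\label{eq:good}
\sum_{j\ge2}\bigl\|\E_{<j}[\mathbf 1_{A_j}(G-G_j)]\bigr\|^2\le8\kappa^5N\,\frac q\epsilon\sum_{i\ge2}\mathcal E_i(G).
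\end{equation}

\step{Removing the near-ties}
Let $\Cov_{<j}$ denote covariance under $\E_{<j}$. For $i<j$, let $B_{ij}$ be the event that $i$ is the largest index below $j$ that is tied with $j$. These events partition the complement of $A_j$. For $W\in L^2(\bar\Pi)$,
\[
\Cov_{<j}(\mathbf 1_{A_j},W)=\sum_{i<j}\E_{<j}[\mathbf 1_{A_j}D_iW].
\]
Given $x_j$, the indicator $\mathbf 1_{A_j}$ is a product of one factor for each $l<j$. The function $D_iW$ does not depend on $x_0,\dots,x_{i-1}$, so the factors with $l<i$ integrate to a number in $[0,1]$. It has mean zero in $x_i$, so the factor $1-\mathbf 1\{i,j\text{ tied}\}$ can be replaced by $-\mathbf 1\{i,j\text{ tied}\}$. The $i$th term thus has absolute value at most $\E_{<j}[\mathbf 1_{B_{ij}}|D_iW|]$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cov}
\|\Cov_{<j}(\mathbf 1_{A_j},W)\|^2\le\vartheta\sum_{i<j}\bar\E\bigl[\mathbf 1_{B_{ij}}(D_iW)^2\bigr].
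\end{equation}

For fixed $i$, at most two of the events $B_{ij}$ occur. Indeed, if $B_{ij}$ and $B_{ij'}$ occur with $j<j'$, then $j$ and $j'$ are not tied. Both energies lie within $\epsilon$ of $\Psi(x_i)$, and an interval of length $2\epsilon$ contains no three points at mutual distances greater than $\epsilon$. Taking $W=G$ in \eqref{eq:cov} therefore gives
\begin{equation}\label{eq:covG}
\sum_{j\ge2}\|\Cov_{<j}(\mathbf 1_{A_j},G)\|^2\le2\vartheta\Var G.
\end{equation}
For $W=G_j$, the function $D_iG_j$ does not depend on $x_j$. Integrating $\mathbf 1_{B_{ij}}$ over $x_j$ first gives
\begin{equation}\label{eq:covGj}
\sum_{j\ge2}\|\Cov_{<j}(\mathbf 1_{A_j},G_j)\|^2\le\vartheta\kappa q\sum_{j\ge2}\Var G_j\le\kappa^4\vartheta^2\Var G.
\end{equation}

Since $D_jG_j=0$, we have $\|D_jG\|\le\|\E_{<j}(G-G_j)\|$. Also,
\[
(\E_{<j}\mathbf 1_{A_j})\,\E_{<j}(G-G_j)
=\E_{<j}[\mathbf 1_{A_j}(G-G_j)]-\Cov_{<j}(\mathbf 1_{A_j},G)+\Cov_{<j}(\mathbf 1_{A_j},G_j).
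\]
Combining this identity with \eqref{eq:good}, \eqref{eq:covG} and \eqref{eq:covGj} yields
\[
\Var G\le96\kappa^5N\,\frac q\epsilon\sum_{i\ge2}\mathcal E_i(G)+12(2\vartheta+\kappa^4\vartheta^2)\Var G.
\]
The last coefficient is below $\frac12$, so $K\le CNq/\epsilon$. From \eqref{eq:q}, $q\ge\min\{1,\epsilon/\log\kappa\}$. As $q<1$, this gives $q/\epsilon\ge1/\log\kappa$. Now \eqref{eq:reduction} implies
\begin{equation}\label{eq:general}
T(\sigma)\le CJN(\sigma)\,\frac{q(\epsilon)}\epsilon\qquad\text{whenever }Jq(\epsilon)\le\frac1{100\kappa^3}.
\end{equation}
Since $N(\sigma)\le J^2$, this proves \eqref{eq:upper}.

\step{The exponential bound}
Let $s_-<s_+$ be the extreme points of $\operatorname{supp}\rho$, and put $\delta=(s_+-s_-)/4$. The sets $\Omega_\pm=\{|\Psi-s_\pm|\le\delta\}$ have positive measure. Call a state \emph{high} if its energy is at least $(s_-+s_+)/2$, and \emph{low} otherwise. High states differ in energy by at least $\delta$ from all states in $\Omega_-$, and low states from all states in $\Omega_+$. States in $\Omega_+$ are high and states in $\Omega_-$ are low.

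We transform $x\sim\bar\Pi$ by two kinds of moves: redrawing $x_1$, which does not change $G$, and exchanging along a tree edge two states whose energies differ by at least $\delta$. Call a configuration $(j,\pm)$-\emph{fresh} if $x_1,\dots,x_j$ are independent new draws from $\bar\gamma(\cdot\mid\Omega_\pm)$.

Suppose it is $(j-1,+)$-fresh and $x_j$ is low. Move $x_j$ along $\Gamma_j$ to $v_1$ and redraw it from $\Omega_+$. The result is $(j,+)$-fresh. Call this operation, and its analogue with the opposite sign and a high state, a \emph{push} at $j$. We can also turn a $(j,\pm)$-fresh configuration into a $(j,\mp)$-fresh one, by redrawing $x_1$ from $\Omega_\mp$ and pushing at $2,\dots,j$.

Start by redrawing $x_1$ from $\Omega_+$. For $j=2,\dots,J$, change the sign if necessary and push at $j$. Finally, change the sign to $+$ if necessary. This uses at most $2J^3$ exchanges, and the final value of $G$ is independent of the initial one. Given the initial high/low pattern, the sequence of moves is deterministic. Each intermediate configuration then has independent coordinates with densities at most $C$ relative to $\bar\gamma$, so its law is at most $C^J\bar\Pi$. By Cauchy--Schwarz,
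\[
\Var G\le\E(G_{\mathrm{initial}}-G_{\mathrm{final}})^2\le(2J^3)^2C^J\delta^{-1}\sum_{j\ge2}\mathcal E_j(G).
\]
Together with \eqref{eq:reduction}, this gives $T(\sigma)\le C^J$ after enlarging $C$. \qed

\subsection{Proof of Corollary~\ref{cor:regimes} and relation \eqref{eq:gauss}}\label{app:cor}

The integral in \eqref{eq:q} equals
\begin{equation}\label{eq:layer}
\epsilon\int_\epsilon^\infty u^{-2}\rho([s-u,s+u])\,\dd u.
\end{equation}
Put $L=\log\kappa$. The support of $\rho$ is covered by at most $1+L/u$ disjoint intervals of length $u$. By Cauchy--Schwarz, $\int\rho([s-u,s+u])\,\rho(\dd s)\ge u/(u+L)$. Averaging \eqref{eq:layer} over $s\sim\rho$ gives
\[
q(\epsilon)\ge(\epsilon/L)\log(1+L/\epsilon).
\]
Taking $\epsilon=J^{-1/2}$ in \eqref{eq:lower} yields $T(\soe)\ge cJ^3\log J$.

In case (i), \eqref{eq:layer} gives $q(\epsilon)\le C\epsilon\log(e+1/\epsilon)$. Apply \eqref{eq:upper} with $\epsilon$ a small multiple of $J^{-2}$. In case (ii), \eqref{eq:layer} gives $q(\epsilon)\asymp\epsilon^a$. Take $\epsilon^a$ to be a small multiple of $1/J$ in \eqref{eq:upper}, and a large multiple of $(\log J)/J$ in \eqref{eq:lower}. In case (iii), $q(\epsilon)$ is at least the mass of the atom. Let $\epsilon\to0$ in \eqref{eq:lower} and use the upper bound $C^J$.

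For \eqref{eq:gauss}, we have $\mu_j\le C\gamma$ everywhere and $\mu_j\ge e^{-1}\gamma$ on $\{\Psi\le1\}$. With $s=0$ and small $\epsilon$, the density assumption gives $p_\pm\asymp q_\pm\asymp\sqrt\epsilon$. Take $\sqrt\epsilon$ to be a large multiple of $(\log J)/J$ in \eqref{eq:explicit}. \qed

\subsection{Proof of Theorem~\ref{thm:orders}}\label{app:orders}

\step{Upper bounds}
For bounded densities, apply \eqref{eq:general} with $\epsilon$ a small multiple of $J^{-2}$.

For $\sigma_{\mathrm{seq}}$, let $\psi\in L^2(\bar\gamma)$ have means $m_\pm$ on $\Omega_\pm$, and put
\[
\mathcal I(\psi)=\iint|\Psi(w)-\Psi(w')|\,(\psi(w)-\psi(w'))^2\,\bar\gamma(\dd w)\bar\gamma(\dd w').
\]
By Jensen's inequality, each of
\[
\int_{\mathrm{high}}(\psi-m_-)^2\,\dd\bar\gamma,\qquad
\int_{\mathrm{low}}(\psi-m_+)^2\,\dd\bar\gamma,\qquad (m_+-m_-)^2
\]
is at most $C\mathcal I(\psi)$. Hence $\Var_{\bar\gamma}\psi\le C\mathcal I(\psi)$. There are no turns, so every $v_j$ with $j\ge2$ is adjacent to $v_1$. As $G$ does not depend on $x_1$, the effect of $\tau_j$ on $G$ is to replace $x_j$ by the independent state $x_1$. It follows that $\bar\E\Var_{x_j}G\le C\mathcal E_j(G)$. The Efron--Stein inequality gives $K\le C$, and \eqref{eq:reduction} gives $T(\sigma_{\mathrm{seq}})\le CJ$.

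\step{Lower bounds}
For $I\subset\{2,\dots,J\}$, define
\[
g(z)=\sum_{j\ge2}|\Gamma_j\cap I|\,\mathbf 1_{\Omega_+}(z_{v_j}),\qquad f=g\circ\mathcal F^{-1}.
\]
Both functions are admissible, because $g$ depends on neither root. The map $\tau_i$ changes $g$ by at most $1$ if $i\in I$, and leaves it unchanged otherwise. By \eqref{eq:frame}, $|g(Z)-f(Z')|$ is at most the number of rejected edges in $I$. Each has conditional rejection probability at most $(\log\kappa)/J$, so this number has second moment at most $C|I|/J$. Applying \eqref{eq:test} with $\xi=g(Z)$ gives
\[
T(\sigma)\ge\frac{cJ}{|I|}\sum_{j\ge2}|\Gamma_j\cap I|^2.
\]
The choice $I=\{2,\dots,J\}$ gives $T(\sigma)\ge cJ$. The choice $I=\{i_1,\dots,i_k\}$ gives $T(\sigma)\ge cJk(J-i_k)$. Together they give $T(\sigma)\ge cJN(\sigma)$. \qed

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

The weight satisfies Assumption~\ref{assm:weight}. For $\sigma_{\mathrm{seq}}$, Theorem~\ref{thm:orders} and the proof of Proposition~\ref{prop:T}(i) bound every lag-$k$ correlation in absolute value by $(1-c/J)^{k-1}$. Summing over lags proves the first claim.

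For $\soe$, let the labels of Appendix~\ref{app:tree} keep moving over successive sweeps. A reversed sweep retraces their motion, and the same pair $e_j$ meets at edge $j$. Every interior edge is a turn, so the tree is the path $v_0,v_1,\dots,v_J$. Between sweeps, level $0$ carries a label in $e_1=\{v_0,v_1\}$, and level $J$ carries a label in $e_J=\{v_{J-1},v_J\}$. Particles change labels only at rejections. These exchange neighbors on the path that have different weights.

Let $\mathcal A$ be the event that, at each of the first $n$ local updates, levels $1,\dots,J$ hold at least three states of weight $1$ and three of weight $2$, and no pCN move changes mode. By stationarity, the first condition fails at a given update with probability at most $Ce^{-cJ}$. A change of mode requires the first coordinate to move by at least $1$. Under $\gamma$, the proposed displacement is centered Gaussian with variance $2(1-\cos h)\le h^2$, and $\mu_j\le C\gamma$. Thus
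\[
\mathbb P(\mathcal A^c)\le Cn\bigl(e^{-cJ}+Je^{-1/(2h^2)}\bigr).
\]

For each of the two weights, mark the two initial particles of that weight that are furthest along the path. On $\mathcal A$, they lie in $\{v_2,\dots,v_J\}$ at each local update, so they are not redrawn. They keep their modes, and no particle of the same weight passes them. By induction, they remain the two furthest particles of their weight. Every cold output lies at $v_{J-1}$ or $v_J$, so it is one of the four marked particles.

Given the initial weights, the signs of the first coordinates are independent and uniform. Whenever the four marked particles exist, they are therefore all positive with conditional probability $1/16$. Hence $\mathbb P(\hat p_n=1)\ge\frac1{16}-2\,\mathbb P(\mathcal A^c)$, which proves the second claim. \qed

\end{document}
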